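# Adaptive Decision-Making with Constraints: Minimax Regret up to an Optimal Logarithmic Factor for Every Constraint Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent chooses repeatedly among $m$ options and is told, before each of $T$ rounds, a set that contains the coming loss vector. Muehlebach (2023) bounded the regret in this problem in terms of second-order residuals, with a remainder of order $T^{1/3}\log T$. We give a parameter-free algorithm that satisfies a bound of the same form with a smaller constant and a remainder independent of $T$. Its regret is also at most $96(V+L)\log m$. Here $L$ is the loss range within a round, and $V$ is the minimax regret of an agent who knows all sets in advance, maximized over subsequences of the rounds. The sets are arbitrary and may be chosen adaptively. We prove that the factor $\log m$ is optimal, and that the earlier algorithm can be worse than ours by a factor of order $\sqrt{m/\log m}$, even for interval constraints.

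## 1. Introduction

Multiplicative weights is asymptotically minimax optimal when only the range of the losses is known (Cesa-Bianchi and Lugosi, 2006). In control and identification one usually knows more, because the current state and a noise bound confine the next loss vector to a set $X_t$. These sets can be asymmetric or nonconvex, and they become known one at a time. This article determines how close an agent can come to the best regret that such constraints permit.

Our starting point is the main result of Muehlebach (2023, Prop. 3.1), which bounds the regret by

$$
3\sqrt{\log(m)\sum_t\tilde r_t}+\frac{7L^3\log m}{4\bar r}\log\Big(8\log m+\frac4{L^2}\sum_t\tilde r_t\Big). \tag{1}
$$

The $\tilde r_t$ are second-order residuals, rounded up to a floor $\bar r$ of order $T^{-1/3}$. We replace (1) by

$$
\min\Big\{\sqrt{8\log(m)\sum_t[r_t]_+}+9L\log m,\;\;(96V+73L)\log m\Big\}, \tag{2}
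$$

where $r_t$ are the residuals of our algorithm and $[x]_+=\max\{x,0\}$. The first entry removes the floor and the explicit dependence on the horizon. The second entry is the main contribution: for every sequence of constraints, it compares the regret with the minimax value of that same sequence. No algorithm can improve the order of the factor multiplying $V$.

*Related work:* Rakhlin et al. (2011) study minimax rates against constrained adversaries. Cesa-Bianchi and Shamir (2018) consider intervals announced before each round. Their full-information bound depends on the widest interval of each round, and their lower bound concerns fixed widths and suitably chosen centers. Muehlebach (2023) allows general sets and optimizes the second-order term in each round. He suggests, on the basis of this one-step optimality, that (1) can be improved only by constants. Sec. 5.1 shows otherwise.

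A second line of work adapts to the observed losses. Cesa-Bianchi et al. (2007), de Rooij et al. (2014), and Freund et al. (2026) bound the regret by second moments under weights that the algorithm generates. Given hints $h_t$, Chen et al. (2021) obtain a regret against each option $i$ with leading term $(\log(mT)\sum_t(l_t^i-h_t^i)^2)^{1/2}$. Foster et al. (2017) compete with the empirical Rademacher complexity. For sets symmetric about the origin, the last two results can be related to the minimax value by means of random signs. For asymmetric sets, the hint bound can exceed the minimax value by a power of $m$ (Sec. 5.2). We know of no earlier guarantee relative to the minimax value of an arbitrary constraint sequence.

Several of our ingredients have precedents. The step-size rule comes from AdaHedge (de Rooij et al., 2014). Steinhardt and Liang (2014) and Chen et al. (2021) cancel second-order terms with corrections that are linear in the weights. Audibert (2009) uses variance functions on pairs of predictors, and $Q$-aggregation (Dai et al., 2012) uses a quadratic penalty that vanishes at the vertices of the simplex. Our step is to accumulate such a quadratic penalty from the values of small games, one for each pair of options, and to show that the same values give a lower bound.

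*Structure:* Sec. 2 states the problem and the benchmark. Sec. 3 derives the algorithm, its guarantee, and the matching lower bound. Sec. 4 specializes to intervals. Sec. 5 works out three examples, and Sec. 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem formulation

Let $m\ge2$. In round $t=0,\dots,T-1$ the agent is shown a nonempty compact set $X_t\subset\mathbb R^m$. It chooses a distribution $p_t$ in the simplex $\Delta_m$, as a function of the sets and losses seen so far, and then observes $l_t\in X_t$. The environment may choose both $X_t$ and $l_t$ adaptively. Subscripts denote rounds and superscripts denote components. With $\Lambda_t=\sum_{s<t}l_s$, the regret is

$$
R_T=\sum_{t=0}^{T-1}p_t^\top l_t-\min_i\Lambda_T^i .
$$

We set $L_t=\max_{l\in X_t}\max_{i,j}|l^i-l^j|$ and $L=\max_tL_t$. Rounds with $L_t=0$ do not affect the regret, so we discard any initial rounds of this kind and assume $L_0>0$. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\mathrm{KL}$ for the relative entropy.

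### 2.2 Multiplicative weights with constraints

For weights $u\in\Delta_m$ let $Q(u)=\operatorname{diag}(u)-uu^\top$, so that

$$
l^\top Q(u)l=\tfrac12\sum_{i,j}u^iu^j(l^i-l^j)^2
$$

is the variance of $l$ under $u$. For $\beta>0$ we define the residual

$$
r(p,l;u,\beta)=l^\top Q(u)l+\beta(p-u)^\top l .
$$

With $\beta=2/\epsilon$ and $p=u-\frac\epsilon2Q(u)q$, this is the quantity $l^\top Q(u)(l-q)$ of Muehlebach (2023). His algorithm starts from $s_0=2L^2\log m$ and uses

$$
\begin{gathered}
\epsilon_t=\sqrt{2\log(m)/s_t},\qquad u_t^i\propto e^{-\epsilon_t\Lambda_t^i},\qquad p_t\in\operatorname*{argmin}_{p\in\Delta_m}\max_{l\in X_t}r(p,l;u_t,2/\epsilon_t),\\
\tilde r_t=\max\{r(p_t,l_t;u_t,2/\epsilon_t),\bar r\},\qquad s_{t+1}=s_t+\tilde r_t,
\end{gathered} \tag{3}
$$

where $\bar r=c_1\log(m)^{2/3}L^2T^{-1/3}$ for a constant $c_1>0$.

### 2.3 The minimax benchmark

Fix the sets $X_0,\dots,X_{T-1}$ that actually occurred. For a subsequence $\mathcal T$ of the rounds, let $\operatorname{Val}(\mathcal T)$ be the minimax regret of the game with sets $(X_t)_{t\in\mathcal T}$, all known to the agent beforehand. Our benchmark is

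$$
V=\max_{\mathcal T}\operatorname{Val}(\mathcal T)\ \ge\ \operatorname{Val}(\emptyset)=0 .
$$

The value of the full sequence alone cannot serve in general. For example, let two options be unconstrained for $n$ rounds, and let known losses then eliminate whichever is behind. An informed agent has no regret, whereas any online agent can be forced to have regret of order $\sqrt n$. In two important cases, however, the maximum is superfluous.

**Lemma 2.1.** *If the convex hull of each $X_t$ contains a multiple of $\mathbf 1$, or if all $X_t$ are equal, then $V=\operatorname{Val}(\{0,\dots,T-1\})$.*

**Proof.** Let $(\mathcal B_tU)(y)=\min_p\max_{l\in X_t}U(y+(p^\top l)\mathbf 1-l)$. The value $\operatorname{Val}(\mathcal T)$ is obtained by applying the operators $\mathcal B_t$, $t\in\mathcal T$, backwards to $U(y)=\max_iy^i$ and evaluating at zero. Each operator is monotone and preserves convexity. In the first case, Jensen's inequality gives $\mathcal B_tU\ge U$ for every convex $U$, so deleting a round cannot increase the value.

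In the second case we show that an extra round cannot help the agent. After $n\ge1$ rounds let $i$ be a best option. Then $(p_n-e_i)^\top\Lambda_n\ge0$, so $(p_n-e_i)^\top l_s\ge0$ for some $s<n$. The environment repeats $l_s$, and the regret does not decrease. ∎

## 3. Decision-making with constraints

Algorithm (3) charges all residuals to a single sum, even when they arise from unrelated options. We keep a separate account for each pair of options. For $x>0$ define the pair cost

$$
d_t^{ij}(x)=\Big[\min_{p\in\Delta_m}\max_{l\in X_t}\Big\{p^\top l-\frac{l^i+l^j}2+\frac{(l^i-l^j)^2}{2x}\Big\}\Big]_+ . \tag{4}
$$

The matrix $d_t(x)$ is symmetric and entrywise nonincreasing in $x$. The choice $p=(e_i+e_j)/2$ shows that its diagonal is zero and that its entries are at most $L_t^2/(2x)$. We measure the difficulty of the constraints by

$$
\Gamma=\inf\Big\{x>0:\ \max_{i,j}\sum_{t=0}^{T-1}d_t^{ij}(x)\le \frac x8\Big\}.
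$$

The pair costs control the residual. Let $p^{ij}$ attain the minimum in (4) for $x=\beta$. Averaging (4) with weights $u^iu^j$ shows that $p=\sum_{i,j}u^iu^jp^{ij}$ satisfies

$$
\max_{l\in X_t}r(p,l;u,\beta)\le\beta\,u^\top d_t(\beta)u . \tag{5}
$$

They also provide strategies for the environment. For a finitely supported distribution $\mu$ on $X_t$ and a fixed pair, put

$$
s(\mu)=\mathrm E_\mu(l^i-l^j)^2,\qquad \delta(\mu)=\mathrm E_\mu\frac{l^i+l^j}2-\min_k\mathrm E_\mu l^k\ \ge\ \tfrac12\big|\mathrm E_\mu(l^i-l^j)\big| .
$$

The payoff vectors in (4) have a compact convex hull in $\mathbb R^m$, so the minimax theorem gives

$$
d_t^{ij}(x)=\Big[\max_\mu\Big\{\frac{s(\mu)}{2x}-\delta(\mu)\Big\}\Big]_+ . \tag{6}
$$

To absorb the right-hand side of (5), we add a quadratic penalty to the usual entropic objective:

$$
F(\Lambda,D,\beta)=\min_{v\in\Delta_m}\big\{v^\top\Lambda+v^\top Dv+\beta\,\mathrm{KL}(v\,\|\,\mathbf 1/m)\big\}. \tag{7}
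$$

If $D$ has zero diagonal, the penalty vanishes at each vertex, and therefore costs nothing in the comparison with the best option. The penalty need not be convex. The next lemma shows that the entropy compensates for this as long as each *single entry* of $D$ is small compared with the temperature $\beta$.

**Lemma 3.1.** *Let $D$ be symmetric with entries in $[0,\beta/4]$. Then (7) is a convex problem with a unique minimizer $u$. If $\max_{i,j}|l^i-l^j|\le\beta/4$ and the matrix $E$ has entries in $[0,\beta/16]$, then*

$$
F(\Lambda+l,D+E,\beta)-F(\Lambda,D,\beta)\ \ge\ u^\top l-\frac{l^\top Q(u)l}{\beta}+\frac{u^\top Eu}2 .
$$

**Proof.** Let $G$ be the objective in (7). For positive $u\in\Delta_m$ and any $v\in\Delta_m$, put $a=v-u$. The positive and negative parts of $a$ each have mass $\|a\|_1/2$. By Pinsker's inequality,

$$
a^\top Da\ge-2a_+^\top Da_-\ge-\tfrac\beta8\|a\|_1^2\ge-\tfrac\beta4\mathrm{KL}(v\|u).
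$$

Consequently,

$$
G(v)-G(u)-\nabla G(u)^\top a=\beta\,\mathrm{KL}(v\|u)+a^\top Da\ge\tfrac{3\beta}4\mathrm{KL}(v\|u). \tag{8}
$$

This proves convexity. Any minimizer $u$ is positive, since $y\log y$ has slope $-\infty$ at zero. At such a point $\nabla G(u)^\top a=0$, and (8) gives uniqueness.

For a function $f$ and $\tau>0$, the Gibbs variational inequality yields

$$
\mathrm E_vf+\tau\,\mathrm{KL}(v\|u)\ge-\tau\log\mathrm E_ue^{-f/\tau}\ge\tau\,\mathrm E_u(1-e^{-f/\tau}).
$$

We first take $f^i=l^i-u^\top l$ and $\tau=5\beta/8$. Since $1-e^{-y}\ge y-\frac58y^2$ for $|y|\le2/5$, we get

$$
v^\top l+\tfrac{5\beta}8\mathrm{KL}(v\|u)\ge u^\top l-l^\top Q(u)l/\beta .
$$

Next we take $f=E$ and $\tau=\beta/16$, with the product distributions $v\otimes v$ and $u\otimes u$, whose relative entropy is $2\,\mathrm{KL}(v\|u)$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, we get

$$
v^\top Ev+\tfrac\beta8\mathrm{KL}(v\|u)\ge u^\top Eu/2 .
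$$

Adding these two inequalities to (8) and minimizing over $v$ proves the lemma. ∎

This suggests paying for a positive residual with the penalty whenever the entries of $D$ leave room, and raising the temperature otherwise.

> **Algorithm 1** (Multiplicative weights with pair penalties)
>
> Set $D_0=0$ and $b_0=0$. For $t=0,1,\dots$:
>
> 1. Observe $X_t$. Set $\beta_t=\max\{b_t,4L_t\}$ and $d_t=d_t(\beta_t)$.
> 2. Let $u_t$ be the minimizer in $F(\Lambda_t,D_t,\beta_t)$.
> 3. Play $p_t\in\operatorname{argmin}_p\max_{l\in X_t}r(p,l;u_t,\beta_t)$, or any other $p_t$ that satisfies (5) for $u_t,\beta_t$.
> 4. Observe $l_t$. Set $r_t=r(p_t,l_t;u_t,\beta_t)$, $g_t=[r_t]_+/\beta_t$, and $E_t=2g_td_t/(u_t^\top d_tu_t)$, with $E_t=0$ if $g_t=0$.
> 5. If all entries of $D_t+E_t$ are at most $\beta_t/4$, set $D_{t+1}=D_t+E_t$ and $b_{t+1}=\beta_t$ (*penalty round*). Otherwise set $D_{t+1}=D_t$ and $b_{t+1}=\beta_t+g_t/\log m$ (*heating round*).

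The algorithm needs no knowledge of $T$, $L$, or future sets. The following is our main result. Its two parts are proved in App. A and App. B.

**Proposition 3.1.** *For every $T$ and every sequence of sets and losses, Alg. 1 satisfies*

$$
R_T\le\min\Big\{\sqrt{8\log(m)\sum_{t=0}^{T-1}[r_t]_+},\;\;4\Gamma\log m\Big\}+9L\log m . \tag{9}
$$

*Moreover, every sequence of sets satisfies*

$$
\Gamma\le24V+16L . \tag{10}
$$

*In particular, $R_T$ is bounded by (2).*

As in (1), the residuals in (9) are evaluated at the algorithm's own weights and step sizes and at the realized losses, so the bound benefits from a suboptimal environment. The leading constant is $\sqrt8<3$. For $\bar r\le L^2/4$, which the proof of (1) assumes, the remainder in (1) exceeds $11L\log m$ for every $T$.

Since Alg. 1 can be run on any subsequence, Prop. 3.1 also gives

$$
\frac{\Gamma}{24}-\frac{2L}3\ \le\ V\ \le\ (4\Gamma+9L)\log m .
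$$

Thus the one-round games (4) determine the benchmark up to a logarithmic factor and the range term. The next result, proved in App. C, shows that an online agent cannot avoid either of these.

**Proposition 3.2.** *Let $m\ge2$, $n\ge1$, and $K=\lfloor\log_2m\rfloor$. Against any agent, each of the following can be forced with $L\le2$:*

*i) $V\le\sqrt{2n}$ and $R_T\ge K\sqrt{n/12}$;*

*ii) $0\in X_t$ for all $t$, $V\le1$, and $R_T\ge K/2$;*

*iii) $V\le1/m$ and $R_T\ge1/4$.*

Letting $n\to\infty$ in i) shows that any guarantee $R_T\le A(m)V+B(m)L$ requires $A(m)\ge\lfloor\log_2m\rfloor/5$, however large $B(m)$ is. The best possible factor is therefore $\Theta(\log m)$. By ii), the order $(V+L)\log m$ is also attained when $V$ is the ordinary minimax value. By iii), the range term cannot be dropped.

## 4. Intervals

Now let $X_t=\prod_i[\underline l_t^i,\bar l_t^i]$. The objective in (4) is convex in $(l^i,l^j)$ and nondecreasing in the other coordinates. The environment can therefore put $l^i,l^j$ at endpoints and all other losses at their upper endpoints. Among the other options, the agent needs only one with the smallest upper endpoint.

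Hence (4) is a matrix game of size at most $3\times4$. Both $d_t$ and the mixture in (5) are found in $O(m^2)$ operations, to which Alg. 1 adds the convex problem (7). This avoids the linear program with more than $2^m$ constraints that Muehlebach (2023) uses for the exact step in (3).

Suppose from now on that the intervals in each round overlap pairwise. They then have a common point, and $V$ is the ordinary minimax regret by Lemma 2.1. With $c_t=\min_k\bar l_t^k$, define the nonnegative numbers

$$
\alpha_t^i=c_t-\underline l_t^i,\qquad\omega_t^i=\bar l_t^i-c_t,\qquad\psi_t^{ij}=\alpha_t^i\omega_t^i+\alpha_t^j\omega_t^j+\alpha_t^i\alpha_t^j .
$$

**Lemma 4.1.** *Let $i\ne j$. Then $d_t^{ij}(x)\ge\psi_t^{ij}/(4x)$ for all $x>0$, and $d_t^{ij}(x)\le2\psi_t^{ij}/x$ if also $x\ge2L$.*

**Proof.** We drop $t$, shift all losses so that $c=0$, and use (6).

For the lower bound let $y=\min\{\alpha^i,\alpha^j\}/2$. Draw $l^i$ and $l^j$ independently from their endpoints, each with mean $-y$, and put all other losses at their upper endpoints. Then $\delta=0$ and

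$$
s=(\alpha^i-y)(\omega^i+y)+(\alpha^j-y)(\omega^j+y)\ge\psi^{ij}/2 .
$$

For the upper bound take any $\mu$. Let $\nu=-\min_k\mathrm El^k\ge0$ and $\xi^k=\mathrm El^k+\nu\ge0$, so that $\xi^i+\xi^j=2\delta$. We have $(l^i+\alpha^i)(\omega^i-l^i)\ge0$, $-\nu\le\mathrm El^i\le\xi^i$, and $\nu\le\xi^j+\alpha^j$. Therefore

$$
\mathrm E(l^i)^2\le\alpha^i\omega^i+(\omega^i-\alpha^i)\mathrm El^i\le\alpha^i\omega^i+\omega^i\xi^i+\alpha^i(\xi^j+\alpha^j).
$$

The same holds with $i$ and $j$ exchanged. Both $\omega^i+\alpha^j$ and $\omega^j+\alpha^i$ are at most $L$, so

$$
s\le2\,\mathrm E(l^i)^2+2\,\mathrm E(l^j)^2\le4\psi^{ij}+4L\delta .
$$

Inserting this in (6) finishes the proof. ∎

Put $\Sigma^2=\max_{i\ne j}\sum_t\psi_t^{ij}$. The lemma gives $\sqrt2\,\Sigma\le\Gamma\le\max\{4\Sigma,2L\}$, and Prop. 3.1 takes an explicit form.

**Proposition 4.1.** *For every sequence of pairwise overlapping intervals, the minimax regret is at least $\Sigma/17-L$, even if all intervals are known in advance. Without this knowledge, Alg. 1 guarantees $R_T\le(16\Sigma+17L)\log m$.*

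For $m=2$, $\psi_t^{12}$ equals the product $(\bar l_t^1-\underline l_t^2)(\bar l_t^2-\underline l_t^1)$ found by Muehlebach (2023). For larger $m$, the essential point is that the maximum over pairs is taken after the sum over time.

## 5. Examples

### 5.1 One uncertain option at a time

Consider $m$ phases of $n$ rounds each, with $X_t=\{ye_k:|y|\le1\}$ in phase $k$. Here $L=1$ and $\Sigma^2=2n$, so Alg. 1 has regret at most $(23\sqrt n+17)\log m$.

**Proposition 5.1.** *Fix $m$ and $c_1$. For all sufficiently large $n$, there are losses in these sets on which algorithm (3) has regret at least $\frac15\sqrt{mn\log m}$.*

The proof is in App. D. The gap of order $\sqrt{m/\log m}$ concerns the actual regret, so no sharper analysis of (3) could give (2).

### 5.2 Two uncertain options at a time

In each round let two options have losses in $[0,1]$, and let all others have loss one. Each pair is selected $n$ times, in any adaptive order. Then $\Sigma^2=n$, and Alg. 1 has regret at most $(16\sqrt n+17)\log m$ against every option.

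Now take any hints $h_t$, possibly shifted by a multiple of $\mathbf 1$ that depends on $l_t$. For the selected pair, one of the loss patterns $(0,1)$ and $(1,0)$ makes the two prediction errors differ by at least one. Their squares then sum to at least $1/2$. The environment can thus ensure $\sum_t(l_t^i-h_t^i)^2\ge(m-1)n/4$ for some option $i$. Against this option, the bound of Chen et al. (2021) is at least of order $\sqrt{mn}$.

### 5.3 Nonlinear online identification

Let $m$ models predict the next state $y_t\in[0,1]$ by $f_t^i\in[0,1]$, with losses $l_t^i=(f_t^i-y_t)^2$. The set $X_t$ is the curve traced out by $y_t$, and $L\le1$. Let $\gamma_t$ be the largest gap between neighboring predictions.

Given $\mu$, let $\hat y$ be the projection of $\mathrm E_\mu y_t$ onto the convex hull of the predictions. Comparison with the prediction nearest to $\hat y$ gives

$$
\mathrm El^i-\min_k\mathrm El^k\ge(f_t^i-\hat y)^2-\gamma_t^2/4 .
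$$

Hence $4\delta\ge(f_t^i-f_t^j)^2-\gamma_t^2$, while $s\le4(f_t^i-f_t^j)^2$. By (6), $d_t^{ij}(x)\le2\gamma_t^2/x$ for $x\ge8$, and (9) yields

$$
R_T\le\Big(16\sqrt{\textstyle\sum_t\gamma_t^2}+41\Big)\log m .
$$

For the logistic maps $f_t^i=\theta^iy_{t-1}(1-y_{t-1})$, with $\theta^i$ on a uniform grid over $[3,3.9]$, we have $\gamma_t\le1/(2m)$. The regret is then at most $49\log m$ for all $T\le m^2$, whereas (1) is at least $3\sqrt{T\bar r\log m}$, which grows like $T^{1/3}$. Logarithmic regret for squared errors is classical (Vovk, 1998). Alg. 1 obtains it from the sets alone, without any tuning to the loss function.

## 6. Conclusion

A quadratic penalty on pairs of options removes the horizon-dependent remainder from (1) and brings the regret within $O(\log m)$ of $V+L$ for every sequence of constraints. This factor is optimal for general sets. We have not determined the best factor for intervals, and bounds based on hints can still be smaller on particular loss sequences.

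## Appendix A. Proof of Prop. 3.1, inequality (9)

By construction $b_t\le\beta_t\le b_{t+1}$, and $D_t$ is symmetric with zero diagonal and entries in $[0,\beta_t/4]$. From (5) and $\beta_t\ge4L_t$ we obtain

$$
g_t\le u_t^\top d_tu_t\le L/8,\qquad 0\le E_t^{ij}\le2d_t^{ij}\le\beta_t/16 .
$$

The increments $\kappa_t=b_{t+1}-\beta_t$ therefore satisfy $0\le\kappa_t\le L/(8\log2)\le L/5$ and $\sum_t\kappa_t\le b_T$.

**Claim 1:** $R_T\le2b_T\log m$.

The definition of $g_t$ gives $p_t^\top l_t\le u_t^\top l_t-l_t^\top Q(u_t)l_t/\beta_t+g_t$. In a penalty round we apply Lemma 3.1 with $E=E_t$, for which $u_t^\top E_tu_t/2=g_t$. In a heating round we apply it with $E=0$ and use $g_t=\kappa_t\log m$. In both cases,

$$
p_t^\top l_t\le F(\Lambda_{t+1},D_{t+1},\beta_t)-F(\Lambda_t,D_t,\beta_t)+\kappa_t\log m .
$$

Since $F$ is nondecreasing in $\beta$ and $F(0,0,\beta_0)=0$, summation gives

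$$
\sum_tp_t^\top l_t\le F(\Lambda_T,D_T,b_T)+b_T\log m .
$$

The choice $v=e_i$ in (7) bounds the first term by $\Lambda_T^i+b_T\log m$, which proves the claim.

**Claim 2:** $b_T\le\sqrt{2\sum_t[r_t]_+/\log m}+21L/5$.

The increases from $b_t$ to $\beta_t$ cover non-overlapping subintervals of $[0,4L]$, so $\sum_t(\beta_t^2-b_t^2)\le16L^2$. Furthermore,

$$
b_{t+1}^2-\beta_t^2=2\beta_t\kappa_t+\kappa_t^2\le2[r_t]_+/\log m+L\kappa_t/5 .
$$

Thus $b_T^2\le16L^2+2\sum_t[r_t]_+/\log m+Lb_T/5$, which implies the claim.

**Claim 3:** $b_T\le2\Gamma+4L$.

If there is no heating round, then $b_T\le4L$. Otherwise let $t$ be the last heating round and put $x=\beta_t/2$. Some pair satisfies $D_t^{ij}+E_t^{ij}>x/2$.

The penalty rounds $s$ with $\beta_s\le x$ precede all other penalty rounds. By the test in the last of them, they contribute at most $x/4$ to this entry in total. Every other contributing round $s\le t$ has $\beta_s>x$, and adds at most $2d_s^{ij}(\beta_s)\le2d_s^{ij}(x)$. It follows that $\sum_sd_s^{ij}(x)>x/8$. By monotonicity of the pair costs, $x\le\Gamma$.

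Hence $b_{t+1}\le2\Gamma+L/5$. Later increases cannot raise the temperature beyond $4L$, which proves the claim.

The three claims together give (9). ∎

## Appendix B. Proof of Prop. 3.1, inequality (10)

We may assume $\Gamma>L$. Fix $x\in(L,\Gamma)$ and a pair with $\sum_td_t^{ij}(x)>x/8$. Keep only the rounds with $d_t^{ij}(x)>0$. In each of them draw $l_t$ independently from a maximizer $\mu_t$ in (6). Write $z_t=l_t^i-l_t^j$, $s_t=s(\mu_t)$, and $\delta_t=\delta(\mu_t)$. Then

$$
|\mathrm Ez_t|\le2\delta_t\le s_t/x,\qquad s_t\le L^2,\qquad\sum_ts_t>x^2/4 .
$$

Adding rounds one at a time, we find a subsequence $\mathcal T$ for which $S=\sum_{t\in\mathcal T}s_t$ satisfies

$$
x^2/12-L^2\le S\le x^2/12 .
$$

All sums below run over $\mathcal T$. Let $Z=\sum z_t$. Any agent, even one who knows the $\mu_t$, has expected loss at least $\sum\min_k\mathrm El_t^k$. The better of options $i$ and $j$ has loss $\sum(l_t^i+l_t^j)/2-|Z|/2$. Therefore

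$$
V\ge\operatorname{Val}(\mathcal T)\ge\tfrac12\mathrm E|Z|-\sum\delta_t\ge\tfrac12\mathrm E|Z|-\frac x{24}. \tag{11}
$$

Let $M=\mathrm EZ$, $\sigma^2=\operatorname{Var}Z$, and $\rho^2=M^2+\sigma^2$. The centered summands are independent and bounded by $2L$ in absolute value, so

$$
|\mathrm E(Z-M)^3|\le2L\sigma^2,\qquad\mathrm E(Z-M)^4\le3\sigma^4+4L^2\sigma^2 .
$$

Using $2|M|\sigma\le\rho^2$, we obtain

$$
\mathrm EZ^4\le3\rho^4+4L\rho^3+4L^2\rho^2\le\rho^2(\sqrt3\rho+2L)^2 .
$$

Hölder's inequality, $\mathrm EZ^2\le(\mathrm E|Z|)^{2/3}(\mathrm EZ^4)^{1/3}$, now gives

$$
\mathrm E|Z|\ge\frac{\rho^2}{\sqrt3\rho+2L}\ge\frac\rho{\sqrt3}-\frac{2L}3 .
$$

Finally, $\sum(\mathrm Ez_t)^2\le L^2S/x^2\le L^2/12$, so $\rho^2\ge\sigma^2\ge(x^2-13L^2)/12$. This yields

$$
\mathrm E|Z|\ge\frac{x-\sqrt{13}\,L}6-\frac{2L}3\ge\frac x6-\frac{4L}3 .
$$

By (11), $V\ge x/24-2L/3$. Letting $x\uparrow\Gamma$ proves (10). ∎

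## Appendix C. Proof of Prop. 3.2

*i)* We adapt the block construction of Ben-David et al. (2009). Initially $2^K$ options are active. There are $K$ stages of $n$ rounds. In stage $k$ the active options are split into equal halves. The set $X_t$ consists of the two vectors that are zero on one half, one on the other half, and two on all inactive options. After the stage, the half $C_k$ with the larger loss becomes inactive, with ties broken arbitrarily. Let $*$ denote the last active option.

Draw the losses by fair coin flips. The agent's expected loss is at least $1/2$ per round. The loss of $*$ in a stage is $(n-|W|)/2$, where $W$ is a sum of $n$ random signs. Since $\mathrm EW^4\le3n^2$, Hölder's inequality gives $\mathrm E|W|\ge\sqrt{n/3}$. Some outcome therefore has $R_T\ge K\sqrt{n/12}$.

To bound $V$, fix any resulting sequence of sets and any subsequence $\mathcal T$. Call a stage *late* if all of its rounds in $\mathcal T$ are among the last $2n$ elements of $\mathcal T$. The options in $C_k$ agree with $*$ before stage $k$, gain at most $n$ on it during stage $k$, and lose at least one to it in each later round. If stage $k$ is not late, at least $n$ rounds of $\mathcal T$ follow it, so $C_k$ cannot beat $*$. Neither can the options that were never active.

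The informed agent plays $*$ in stages that are not late. In a late stage $k$ it plays some $j\in C_k$ with probability $x_t$, and $*$ otherwise. It starts the stage at $x_t=0$ and updates by projecting $x_t-\eta z_t$ onto $[0,1]$, where $z_t=l_t^j-l_t^*\in\{-1,1\}$. Telescoping the squared distance to $y\in\{0,1\}$ gives

$$
\sum_{\text{stage }k}(x_t-y)z_t\le\frac{y^2}{2\eta}+\frac{\eta n_k}2,
$$

where $n_k$ is the number of rounds of the stage in $\mathcal T$.

To compare with $C_k$, take $y=1$ in stage $k$ and $y=0$ in the other late stages. To compare with $*$, take $y=0$ throughout. The late stages contain at most $2n$ rounds of $\mathcal T$, so the regret is at most $1/(2\eta)+\eta n$. This equals $\sqrt{2n}$ for $\eta=1/\sqrt{2n}$.

*ii)* Take $n=1$ and add the zero vector to every set. The same random losses give expected regret at least $K/2$. An informed agent who always plays $*$ has regret at most one on any subsequence.

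*iii)* In the $k$th round, $k=1,\dots,m-1$, options $j<k$ have loss one, options $j>k$ have loss zero, and option $k$ has a loss in $\{-1,1/m\}$. The environment chooses $1/m$ as long as the agent gives option $k$ probability above $1/2$. The first time this fails, it chooses $-1$ and presents only the set $\{0\}$ afterwards. The regret against option $k$ is then at least $1/2$. If it never fails, the regret against option $m$ is at least $(m-1)/(2m)\ge1/4$.

On a subsequence whose last nontrivial round is the $k$th, the informed agent plays option $k$ in that round and option $m$ before it. Its total loss equals that of option $k$ and is at most $1/m$. All other options have nonnegative total loss, so $V\le1/m$. ∎

## Appendix D. Proof of Prop. 5.1

We use the notation of (3), with $T=mn$. Constants in $O(\cdot)$ may depend on $m$ and $c_1$. In phase $k$ let $v_t=u_t^k(1-u_t^k)$. The maximum in (3) equals $v_t+2|p^k-u_t^k|/\epsilon_t$, so $p_t^k=u_t^k$. For losses $l_t=\pm e_k$ we thus have

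$$
p_t^\top l_t=u_t^\top l_t,\qquad s_{t+1}-s_t=\max\{v_t,\bar r\},\qquad\epsilon_t\le1,\qquad1/\epsilon_t=O(\sqrt T).
$$

Put $f_t=-\epsilon_t^{-1}\log\sum_{j\ne k}e^{-\epsilon_t\Lambda_t^j}$ and $x_t=f_t-\Lambda_t^k$, so that $u_t^k/(1-u_t^k)=e^{\epsilon_tx_t}$. The environment plays $e_k$ if $x_t\ge0$ and $-e_k$ otherwise.

**Claim 1:** $s_T\ge T/10-O(\sqrt T)$.

Within a phase, $f_t$ is monotone and stays within $\log(m)/\epsilon_t$ of the constant $\min_{j\ne k}\Lambda_t^j$. Its total variation in the phase is therefore $O(\sqrt T)$. The coordinate $\Lambda_t^k$ starts at zero and moves towards $f_t$ in unit steps. Induction over the $m$ phases shows that $\|\Lambda_t\|_\infty$ and $|x_t|$ are $O(\sqrt T)$.

The step of $\Lambda_t^k$ never increases $\max\{|x_t|,1\}$, and decreases it by one when $|x_t|\ge2$. The change of $f_t$ increases it by at most $|f_{t+1}-f_t|$. Hence only $O(\sqrt T)$ rounds have $|x_t|\ge2$. In all other rounds $v_t\ge e^2/(1+e^2)^2>1/10$, which proves the claim.

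**Claim 2:** $R_T\ge\sqrt{s_T\log(m)/2}-O(T^{1/3})$.

Let $\Phi(\Lambda,\epsilon)=F(\Lambda,0,1/\epsilon)=-\epsilon^{-1}\log(\frac1m\sum_ie^{-\epsilon\Lambda^i})$. A Taylor expansion gives

$$
\Phi(\Lambda_{t+1},\epsilon_t)-\Phi(\Lambda_t,\epsilon_t)=u_t^\top l_t-\epsilon_tv_t/2+O(\epsilon_t^2v_t).
$$

By (7), $\Phi(\Lambda,\epsilon)\ge\min_i\Lambda^i$, and replacing $\epsilon_t$ by $\epsilon_{t+1}$ increases $\Phi$ by at most $(\epsilon_{t+1}^{-1}-\epsilon_t^{-1})\log m$. Summation yields

$$
R_T\ge\frac12\sum_t\epsilon_tv_t-\frac{\log m}{\epsilon_T}-O\Big(\sum_t\epsilon_t^2v_t\Big).
$$

The increments of $s_t$ are bounded, so the last sum is $O(\sum_t(s_{t+1}-s_t)/s_t)=O(\log T)$. From $s_t\ge s_0+t\bar r$ we get $\bar r\sum_t\epsilon_t=O(T^{1/3})$. Since $v_t\ge s_{t+1}-s_t-\bar r$,

$$
\frac12\sum_t\epsilon_tv_t\ge\sqrt{\frac{\log m}2}\sum_t\frac{s_{t+1}-s_t}{\sqrt{s_t}}-O(T^{1/3})\ge\sqrt{2s_T\log m}-O(T^{1/3}).
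$$

Subtracting $\log(m)/\epsilon_T=\sqrt{s_T\log(m)/2}$ proves the claim.

The two claims give $R_T\ge\sqrt{T\log(m)/20}-O(T^{1/3})$, which exceeds $\frac15\sqrt{mn\log m}$ for large $n$. ∎
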